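\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\EX}{\mathbb E}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}

\title[Calabi-Yau landscapes obstruct acceleration]{Calabi-Yau landscapes obstruct acceleration, via K\"ahler-Einstein metrics in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{32Q25, 32Q20, 90C25, 90C60}
\keywords{Calabi-Yau manifold, K\"ahler-Einstein metric, Fermat hypersurface, Ricci curvature, geodesic convexity, acceleration, oracle complexity}

\begin{document}

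\begin{abstract}
We prove that convex optimization cannot in general be accelerated on compact Calabi-Yau manifolds. For every large condition number $\kappa$, some smooth Calabi-Yau hypersurface of projective space, with Yau's metric, contains a convex region on which every randomized algorithm needs $\Omega(\kappa/\log\kappa)$ queries to minimize a smooth strongly convex loss to constant accuracy. On products of such hypersurfaces, accuracy $\epsilon$ costs $\Omega(\kappa\log(1/\epsilon)/\log\kappa)$ queries. Natural gradient descent is thus optimal up to a factor $\log\kappa$, whereas $O(\sqrt\kappa\log(1/\epsilon))$ queries suffice in flat space. The same holds for complete Ricci-flat metrics with a global potential, and under positive Ricci curvature. The proof rests on two geometric results. First, the K\"ahler-Einstein metric of a Fermat-type hypersurface of fixed degree approaches the Fubini-Study metric in $C^1$ as the dimension grows. Second, every embedded ball in an affine algebraic hypersurface, multiplied by a Euclidean ball, occurs almost isometrically in a smooth Calabi-Yau hypersurface.
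\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We ask whether Ricci-flatness preserves the guarantees of Euclidean convex optimization. The question comes from Gracyk \cite{Gra}, who studies natural gradient descent on K\"ahler parameter spaces of complex neural networks. He argues that Calabi-Yau metrics damage the usual guarantees and that positive Ricci curvature helps. His results show that certain upper bounds deteriorate. They leave open whether the problems themselves become harder, or whether a better algorithm would recover the Euclidean rates.

Acceleration is the natural test. In flat space a loss with condition number $\kappa$ is minimized to relative accuracy $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ gradient queries, in any dimension \cite{Nes}. This fails in hyperbolic space, because balls there have exponential volume growth \cite{HM,CB22}. On a Ricci-flat manifold, balls are no larger than Euclidean balls. Nevertheless, we find convex regions in compact Calabi-Yau manifolds on which the optimal number $T$ of queries satisfies
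\begin{align}\label{eq:main}
c\,\frac{\kappa}{\log\kappa}\,\log\frac1\epsilon\;\le\;T\;\le\;\Big\lceil\kappa\log\frac1\epsilon\Big\rceil .
\end{align}
This is Theorem 3. The lower bound holds for randomized algorithms that receive all derivatives of the loss. The upper bound is attained by natural gradient descent. Since $\kappa$ is measured in the Ricci-flat metric itself, no background metric or choice of coordinates is involved. The same bounds hold on manifolds of positive Ricci curvature, so no condition on the sign of the Ricci tensor guarantees acceleration uniformly in the dimension.

The main difficulty is geometric. Yau's metric \cite{Yau} is not explicit, and we must find inside it a large, nearly hyperbolic surface whose normal directions are nearly flat. We use the dimension as a large parameter. On a hypersurface such as $y_1^d+\dots+y_N^d=0$, with $d$ fixed and $N\to\infty$, the curvature of the Fubini-Study metric can concentrate in a few directions. The correction that makes this metric Einstein is too small to remove that curvature (Theorem 1). We then transport the resulting geometry to the Calabi-Yau cone over the hypersurface, and from there to a compact Calabi-Yau manifold (Theorem 2).

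\section{Related work}

\textbf{Connections to negative sectional curvature.} Hamilton and Moitra \cite{HM} ruled out acceleration on the hyperbolic plane for noisy oracles. The closest result to ours is due to Criscitiello and Boumal \cite{CB22}. They proved an $\Omega(\kappa/\log\kappa)$ bound at constant accuracy for exact oracles and deterministic algorithms, on Hadamard manifolds whose balls admit exponentially large packings. Further bounds appear in \cite{CB23}, and the Lipschitz case on hyperbolic space was settled in \cite{Cri,Wu}. These obstructions all live on non-flat Hadamard manifolds. We know of no earlier one with $\Ric\ge0$. Our final counting argument adapts the packing idea of \cite{HM,CB22}.

\textbf{Connections to K\"ahler-Einstein metrics.} Fano Fermat hypersurfaces and many of their relatives are known to be K\"ahler-Einstein \cite{Tia,AGP}. We need to know what the metric looks like. We use the classical continuity method and the second and third order identities of Aubin, Yau, Chern, Lu and Calabi \cite{Aub,Yau,Lu,PSS}. The new point is to close the estimates with constants independent of the dimension. The idea that many extra dimensions can absorb Ricci curvature appears in Perelman's work \cite[\S6]{Per}.

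\textbf{Connections to local Calabi-Yau constructions.} Bryant \cite{Bry} and Bielawski \cite{Bie} extend prescribed real-analytic metrics to Ricci-flat K\"ahler metrics on small neighborhoods. These extensions are in general incomplete. We work with complete and compact manifolds, relying on \cite{HS,RZ,TY,CH} to pass from a cone to such a manifold.

\section{Optimization setup}

Let $(X,h)$ be a complete Riemannian manifold. A \emph{convex region} is a compact set $\cS\subseteq X$ with nonempty interior that contains every minimizing geodesic between two of its points. A smooth loss $\cL:\cS\to\mathbb R$ is \emph{$\kappa$-conditioned} if its minimizer is an interior point and
\begin{align}
h\preceq\nabla^2\cL\preceq\kappa h\quad\text{on }\cS .
\end{align}

\textbf{Definition 1.} An algorithm knows $X,h,\cS,\kappa,\epsilon$, may use randomness, and has unlimited computing power. A query at $x\in\cS$ returns the germ of $\cL$ at $x$. We write $T(\cS,\kappa,\epsilon)$ for the least number of queries with which some algorithm, for every $\kappa$-conditioned loss, outputs with probability at least $1/2$ a point $x\in\cS$ satisfying
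\begin{align}\label{eq:success}
\cL(x)-\min\cL\le\epsilon\,(\max\cL-\min\cL).
\end{align}

\section{Geometric setup}

\subsection{Norms}

For a tensor, $|\cdot|$ is the Hilbert-Schmidt norm and $\|\cdot\|$ is the operator norm, meaning the supremum over unit arguments. The distinction matters because the dimension will tend to infinity.

\textbf{Definition 2.} A metric $h$ is \emph{$\delta$-close} to a metric $g$ if $\|h-g\|_g+\|\nabla^gh\|_g\le\delta$ everywhere.

For $\delta\le1/2$, the Koszul formula gives an absolute constant $C$ with
\begin{align}\label{eq:hess}
\|\nabla_h^2f-\nabla_g^2f\|_g\le C\delta\,|df|_g .
\end{align}
Dividing both metrics by $s^2$ multiplies $\|\nabla^gh\|_g$ by $s$.

For a K\"ahler metric we write $\omega=i\,g_{j\bar k}\,dz^j\wedge d\bar z^k$, $|v|^2=g_{j\bar k}v^j\bar v^k$, $\Delta=g^{j\bar k}\partial_j\partial_{\bar k}$ and $\Ric_{j\bar k}=-\partial_j\partial_{\bar k}\log\det g$.

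\subsection{Fermat-type hypersurfaces}\label{sec:fermat}

Let $P$ be a homogeneous polynomial of degree $d\ge3$ on $\CC^\ell$ such that:
\begin{enumerate}[label=\Roman*.,nosep]
\item $dP$ vanishes only at the origin.
\item $P$ is invariant under a finite group $\Gamma\subset U(\ell)$ that acts irreducibly on $\CC^\ell$.
\end{enumerate}
For $y=(y^1,\dots,y^N)\in(\CC^\ell)^N$ put
\begin{align}
\cP(y)=\sum_{j=1}^NP(y^j),\qquad Z=\{\cP=0\}\subset\PP^{\ell N-1}.
\end{align}
The Fermat hypersurface is the case $\ell=1$. For large $N$, $Z$ is a smooth Fano manifold of dimension $n=\ell N-2$, with $-K_Z=\mathcal O(m)$ and $m=\ell N-d$. Its Fubini-Study metric $g_0$ is given by $\omega_0=m\,i\partial\bar\partial\log|y|^2\in2\pi c_1(Z)$. A superscript $0$ marks the connection and curvature of $g_0$. Our small parameter is
\begin{align}
\tau=N^{-1/(d-1)}\ge N^{-1/2}.
\end{align}

\section{Theoretical results}

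\subsection{Metric results}

\textbf{Theorem 1 (Einstein metrics in high dimension).} \textit{Let $P$ satisfy I and II. For all large $N$, the hypersurface $Z$ has a K\"ahler metric $g$ with $\Ric(g)=g$ and
\begin{align}\label{eq:thm1}
\sup_Z\big(\|g-g_0\|+|\nabla^0g|\big)\le C\,\tau\log N ,
\end{align}
where $C$ depends only on $P$.}

The metric $g_0$ bends at the length scale $\tau^{-1/2}$. By \eqref{eq:thm1}, the geodesics of $g$ and $g_0$ bend alike at every scale well below $(\tau\log N)^{-1}$. We will work between these two scales.

\textit{Sketch of proof.} Along a continuity path, the size of the trace-free part of $g$ is almost subharmonic. The heat flow mixes in time $O(\log N)$, so its supremum is controlled by its mean. The mean is small by symmetry and the Poincar\'e inequality. See Appendix \ref{app:metric}.

\subsection{Calabi-Yau results}

\textbf{Theorem 2 (local models).} \textit{Let $F$ be a polynomial on $\CC^{p+1}$, $p\ge1$. Let $\iota$ be a holomorphic embedding of a neighborhood of the closed unit ball $B\subset\CC^p$ into $\{F=0,\ dF\ne0\}$, and let $g_B$ be the metric induced on $B$ by the Euclidean metric. For all $R,\delta>0$ there are a complete K\"ahler manifold $(X,h)$ and a smooth embedding
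\begin{align}
B\times\{w\in\CC^{\dim X-p}:|w|\le R\}\longrightarrow X
\end{align}
under which $h$ is $\delta$-close to $g_B+|dw|^2$. One may take $(X,h)$ of any of the following types:
\begin{enumerate}[label=(\alph*),nosep]
\item a smooth hypersurface of degree $M+1$ in some $\PP^M$, with a Ricci-flat metric;
\item a smooth affine hypersurface, with a Ricci-flat metric that has a global potential;
\item a smooth Fano hypersurface, with an Einstein metric of positive Ricci curvature.
\end{enumerate}}

Here $h$ is suitably rescaled, which does not affect query complexity. The proof is in Appendix \ref{app:cy}.

\subsection{Convexity results}

\textbf{Theorem 3 (failure of acceleration).} \textit{There are absolute constants $c,\kappa_0>0$ and $\epsilon_0\in(0,1)$ with the following property. For every $\kappa\ge\kappa_0$ there is a smooth hypersurface $X\subset\PP^M$ of degree $M+1$ such that, for every $0<\epsilon\le\epsilon_0$ and $J=\lfloor\log\epsilon/\log\epsilon_0\rfloor$, the product $X^J$ has a Ricci-flat K\"ahler metric and a convex region $\cS$ with
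\begin{align}
c\,\frac{\kappa}{\log\kappa}\,\log\frac1\epsilon\;\le\;T(\cS,\kappa,\epsilon)\;\le\;\Big\lceil\kappa\log\frac1\epsilon\Big\rceil .
\end{align}
The same holds with $X$ of type (b) and a complete Ricci-flat metric with a global potential on $X^J$. It also holds with $X$ of type (c) and a metric of positive Ricci curvature on $X^J$.}

At accuracy $\epsilon_0$ we have $J=1$, so a single hypersurface suffices. The proof is in Appendix \ref{app:convex}.

\section{Conclusions}

Calabi-Yau geometry can make convex optimization harder for every algorithm. This confirms, as an oracle lower bound, the view of \cite{Gra} that such landscapes can be adverse, and type (b) matches the non-compact setting used there. Zero Ricci curvature is not a threshold for this effect, since positive Ricci curvature permits it too.

Three limitations remain. A factor $\log\kappa$ separates the two sides of \eqref{eq:main}. The dimension of $X$ depends on $\kappa$, and we have not estimated it. Finally, we construct the metrics and the losses geometrically, and do not claim that they arise from a particular network architecture.

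\appendix

\section{Main notations}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\ \midrule
$\cS,\ \cL,\ \kappa,\ \epsilon$ & Convex region, loss, condition number, accuracy\\
$P,\ d,\ \ell,\ N$ & Block polynomial, its degree, block size, number of blocks\\
$Z,\ n,\ m$ & Fermat-type hypersurface, its dimension, its Fano index\\
$g_0,\ g$ & Fubini-Study metric, solution along the continuity path\\
$\tau$ & $N^{-1/(d-1)}$\\
$|\cdot|,\ \|\cdot\|$ & Hilbert-Schmidt norm, operator norm\\
$\EX$ & Average with respect to the volume of $g$\\
\bottomrule
\end{tabular}
\end{center}

\section{Additional background}\label{app:background}

We use the following known results.

\textbf{Fact 1} (Myers, Lichnerowicz, Bakry-\'Emery; see \cite{BGL}). Let $g$ be a K\"ahler metric on a compact connected $n$-fold with $\Ric\ge g/2$. There are absolute constants $c,C>0$ such that the diameter is at most $C\sqrt n$ and
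\begin{align}
\EX|u-\EX u|^2\le C\,\EX|\nabla u|^2,\qquad \sup|\nabla e^{s\Delta}u|\le Ce^{-cs}\sup|u|\quad(s\ge1).
\end{align}

\textbf{Fact 2} (Calabi's cone; see \cite{HS}). Suppose $Z$, as in Section \ref{sec:fermat}, has a K\"ahler metric with $\Ric(g)=g$. Then $\mathcal C=\{\cP=0\}\setminus\{0\}\subset\CC^{\ell N}$ has the Ricci-flat K\"ahler cone metric
\begin{align}\label{eq:cone}
g_{\mathcal C}=d\rho^2+\rho^2\Big(\frac{g}{n+1}+\eta^2\Big),\qquad d\eta=\frac{\omega}{n+1}.
\end{align}
Here $\eta$ is a connection form on a circle bundle over $Z$ whose fibers have length $2\pi m/(n+1)$.

\textbf{Fact 3} (special cases of \cite{HS} and \cite{RZ}). In the setting of Fact 2, let $M=\ell N$. Let $X_0\subset\PP^M$ be a hypersurface of degree $M+1$ with a single singular point, at which its germ is isomorphic to the vertex of $\{\cP=0\}$. Then $X_0$ has a singular Ricci-flat K\"ahler metric $h_0$ in the hyperplane class. Under a suitable isomorphism of germs,
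\begin{align}
|\nabla^j(h_0-g_{\mathcal C})|=O(\rho^{\alpha-j})\quad\text{as }\rho\to0
\end{align}
for some $\alpha>0$ and all $j\ge0$ \cite{HS}. If $X_t$ is a pencil of hypersurfaces through $X_0$, smooth for small $t\neq0$, then their Ricci-flat metrics in the hyperplane class converge to $h_0$ smoothly on compact subsets of the regular locus, after pulling back by suitable embeddings \cite{RZ}.

The hypotheses of these theorems hold here. The canonical bundles are trivial by adjunction. The singularity is the blow-down of the zero section of $\frac1mK_Z=\mathcal O_Z(-1)$, whose dual is very ample, and it is canonical because its discrepancy is $m-1\ge0$.

\textbf{Fact 4} (\cite{TY}, in the form of \cite{CH}). In the setting of Fact 2, the affine hypersurface $\{\cP=1\}$ has a complete Ricci-flat K\"ahler metric that is asymptotic to $g_{\mathcal C}$ at infinity at a polynomial rate, with all derivatives. Indeed, it is the complement of the K\"ahler-Einstein divisor $Z$ in the manifold $\{\cP=x_0^d\}$, whose anticanonical class is $(m+1)Z$.

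\section{Metric results}\label{app:metric}

In this appendix, constants depend only on $P$, and $N$ is large. We may assume that $\Gamma$ contains the $d$-th roots of unity. The group $G=\Gamma^N\rtimes S_N$ then preserves $Z$ and $g_0$, and only scalar matrices commute with it. We represent points of $Z$ by vectors with $|y|^2=m$. The tangent space is then isometric to
\begin{align}
H_y=\{v\in\CC^{\ell N}:\langle v,y\rangle=0,\ d\cP_y(v)=0\}.
\end{align}
Let $\nu$ be the unit vector with $d\cP_y(\nu)=|d\cP_y|$. It is orthogonal to $H_y$ and, by Euler's identity, to $y$.

\subsection{Curvature bounds for the background}

\textbf{Lemma 1.} \textit{In any $g_0$-unitary frame,
\begin{align}\label{eq:gauss}
R^0_{i\bar jk\bar l}=\frac1m(\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj})-A_{ik}\overline{A_{jl}},
\end{align}
where $A$ is the restriction of $-D^2\cP/|d\cP|$ to $H_y$. Moreover,}
\begin{align}\label{eq:bg}
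\|A\|^2+|A\bar A|+|\Ric^0-g_0|+|\nabla^0\Ric^0|\le C\tau,\qquad |R^0|+|\nabla^0R^0|\le C .
\end{align}

\textit{Proof.} Put $t_j=|y^j|$, $t_*=\max t_j$ and $W=\sum t_j^{2d-2}$. Assumption I gives $|d\cP|^2\ge cW$. Since $\sum t_j^2=m$, we have $W\ge cN$, and clearly $t_*^2\le W^{1/(d-1)}$. The tensors $T_q=D^q\cP/|d\cP|$ are block diagonal, so
\begin{align}
|T_q|^2&\le\frac CW\sum_jt_j^{2d-2q}\le C\,\frac{N+W}W\le C\qquad(q=2,3),\\
\|T_2\|^2&\le C\,t_*^{2d-4}/W\le C\tau,\\
|T_2\overline{T_2}|^2+\sup_{|v|=1}|T_3(v,\cdot,\cdot)|^2&\le C\,t_*^{2d-6}/W\le C\tau^2 .\label{eq:T3}
\end{align}
Restricting to a subspace does not increase singular values. Hence $|A|\le C$, $\|A\|^2\le C\tau$ and $|A\bar A|\le C\tau$.

Near $[y]$, the hypersurface is a graph $[y+v+f(v)\nu]$ over $v\in H_y$. Expanding $\cP=0$ gives
\begin{align}
f(v)=-\tfrac12T_2(v,v)-\tfrac16T_3(v,v,v)+\tfrac12T_2(v,v)\,T_2(\nu,v)+O(|v|^4).
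\end{align}
Up to a constant, the potential $m\log(m+|v|^2+|f|^2)$ equals $|v|^2-|v|^4/(2m)+|f|^2+O(|v|^6)$. Its fourth derivatives give \eqref{eq:gauss}. Its fifth derivatives give $\nabla^0_pR^0_{i\bar jk\bar l}=-f_{pik}\overline{A_{jl}}$, where
\begin{align}
f_{pik}=-(T_3)_{pik}-A_{pi}b_k-A_{pk}b_i-A_{ik}b_p,\qquad b=T_2(\nu,\cdot),\quad|b|^2\le C\tau .
\end{align}
This proves the second bound in \eqref{eq:bg}. Next, $\Ric^0-g_0=\frac{d-1}mg_0-A\bar A$ has norm at most $C/\sqrt N+C\tau\le C\tau$. Finally, $\nabla^0_p\Ric^0_{i\bar j}=-\sum_kf_{pik}\overline{A_{jk}}$. By \eqref{eq:T3}, its norm is at most $C\tau|A|+|A|\,\|A\|\,|b|+2|b|\,|A\bar A|\le C\tau$. $\square$

\subsection{A Poincar\'e inequality for invariant tensors}

We will consider $G$-invariant K\"ahler metrics $g$ with
\begin{align}\label{eq:boot}
0.9\,g_0\le g\le1.1\,g_0 .
\end{align}
For tensors of bounded rank, the norms of $g$ and $g_0$ then agree up to absolute constants.

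\textbf{Lemma 2.} \textit{Suppose $g$ is $G$-invariant and satisfies \eqref{eq:boot} and $\Ric\ge g/2$. Every $G$-invariant Hermitian form $\beta$ on $TZ$ that is trace-free for $g_0$ satisfies $\EX|\beta|^2\le C\,\EX|\nabla^0\beta|^2$.}

\textit{Proof.} Regard $\beta$ as an endomorphism of $T_{[y]}Z=\operatorname{Hom}(\CC y,H_y)$, and hence of $H_y$. Extend it by zero to a Hermitian matrix $\mathcal B$ on $\CC^{\ell N}$. The average $\EX\mathcal B$ is trace-free and commutes with $G$, so it vanishes. Applying Fact 1 to each entry gives $\EX|\beta|^2\le C\,\EX|d\mathcal B|^2$.

Let $\Pi$ be the orthogonal projection onto $H_y$. From $\mathcal B=\Pi\mathcal B\Pi$ we get
\begin{align}
d\mathcal B=\Pi(d\mathcal B)\Pi+(d\Pi)\mathcal B+\mathcal B(d\Pi).
\end{align}
The connection $\nabla^0$ is induced by orthogonal projection, so the first term is $\nabla^0\beta$. For $v,w\in H_y$, differentiating $\Pi=I-yy^*/|y|^2-\nu\nu^*$ gives $(d_v\Pi)w=-\langle w,v\rangle y/m+A(v,w)\nu$. Summing over a real orthonormal basis of directions $v$,
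\begin{align}
\sum_v|(d_v\Pi)w|^2=2\big(|w|^2/m+|Aw|^2\big)\le C\tau|w|^2 .
\end{align}
We apply this to the columns of $\mathcal B$ and obtain $|d\mathcal B|^2\le C|\nabla^0\beta|^2+C\tau|\beta|^2$. The last term is absorbed for large $N$. $\square$

\subsection{The a priori estimate}

\textbf{Lemma 3.} \textit{Let $t\in[0,1]$. Suppose that $g$ is a $G$-invariant K\"ahler metric in the class of $g_0$ that satisfies \eqref{eq:boot} and
\begin{align}\label{eq:path}
\Ric(g)=t\,g+(1-t)\Ric^0 .
\end{align}
Then \eqref{eq:thm1} holds.}

\textit{Proof.} By Lemma 1 we have $g/2\le\Ric\le2g$, so Fact 1 and Lemma 2 apply. At a point, choose a $g_0$-unitary frame in which $g$ is diagonal with entries $\lambda_k$. Write $g_{j\bar l,i}=\nabla^0_ig_{j\bar l}$, which is symmetric in $i,j$. Define
\begin{align}
a=\frac1n\sum_k\lambda_k,\qquad b=\frac1n\sum_k\frac1{\lambda_k},\qquad Q=n\log(ab),\qquad\beta=g-ag_0 .
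\end{align}
Let $\Psi^k_{ij}=g^{k\bar l}g_{j\bar l,i}$ be the difference of the two connections, and put $S=|\Psi|_g^2$. Since $ab-1=\frac1{2n^2}\sum_{i,k}(\lambda_i-\lambda_k)^2/(\lambda_i\lambda_k)$, we have
\begin{align}\label{eq:comp}
c|\beta|^2\le Q\le C|\beta|^2,\qquad|\nabla^0\beta|^2\le|\nabla^0g|^2\le CS .
\end{align}

\textbf{Claim 1.} $\Delta Q\ge cS-C\tau\sqrt Q$.

\textit{Proof of claim.} Differentiation in $g_0$-normal coordinates gives the Aubin-Yau and Chern-Lu identities
\begin{align}
\Delta(na)=\sum_k\lambda_kD_k+\sum_{i,j,l}\frac{|g_{j\bar l,i}|^2}{\lambda_i\lambda_l},\qquad
\Delta(nb)=-\sum_k\frac{D_k}{\lambda_k}+\sum_{i,j,l}\frac{|g_{j\bar l,i}|^2}{\lambda_i\lambda_j\lambda_l^2},
\end{align}
where $D_k=\sum_iR^0_{i\bar ik\bar k}/\lambda_i-\Ric_{k\bar k}/\lambda_k$. Also
\begin{align}
\Delta Q=\frac1a\Big(\Delta(na)-\frac{|\partial(na)|_g^2}{na}\Big)+\frac1b\Big(\Delta(nb)-\frac{|\partial(nb)|_g^2}{nb}\Big).
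\end{align}

We first treat the terms containing $\nabla^0g$. By Cauchy-Schwarz, $|\partial_i(nb)|^2\le nb\sum_k|g_{k\bar k,i}|^2/\lambda_k^3$, so their total in the second bracket is nonnegative. For the first bracket, pair the symmetric tensor $g_{j\bar l,i}$ with $\frac12(u_i\delta_{jl}+u_j\delta_{il})$, whose squared norm is $\frac{n+1}2|u|^2$. This gives
\begin{align}\label{eq:trace}
\sum_i|\partial_i(na)|^2\le\frac{n+1}2\sum_{i,j,l}|g_{j\bar l,i}|^2 .
\end{align}
Their total in the first bracket is therefore at least $\big(\frac1{1.21}-\frac{n+1}{1.62\,n}\big)\sum|g_{j\bar l,i}|^2\ge cS$. Hence
\begin{align}
\Delta Q\ge cS+\sum_kw_kD_k,\qquad w_k=\frac{\lambda_k}a-\frac1{b\lambda_k}.
\end{align}

We have $\sum w_k=0$ and $\sum w_k^2\le CQ$. By \eqref{eq:gauss} and \eqref{eq:path},
\begin{align}
D_k=\Big(\frac{nb}m-t\Big)-\frac{1-t}{\lambda_k}+\Big(\frac1{m\lambda_k}-\sum_i\frac{|A_{ik}|^2}{\lambda_i}-\frac{1-t}{\lambda_k}(\Ric^0-g_0)_{k\bar k}\Big).
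\end{align}
The first term does not depend on $k$ and contributes zero. The second contributes a nonnegative amount by Chebyshev's sum inequality, because $w_k$ and $-1/\lambda_k$ both increase with $\lambda_k$. By Lemma 1, the third term has Euclidean norm at most $C\tau$ as a vector indexed by $k$. This proves the claim.

\textbf{Claim 2.} $Q_*:=\sup Q\le C\tau^2\log^2N$.

\textit{Proof of claim.} Integrating Claim 1 gives $\EX S\le C\tau\sqrt{Q_*}$. Lemma 2 and \eqref{eq:comp} then give $\EX Q\le C\tau\sqrt{Q_*}$. By the diameter and gradient bounds in Fact 1, there is $s\le C\log N$ for which $e^{s\Delta}Q$ has oscillation at most $Q_*/2$. Using Claim 1 again,
\begin{align}
Q=e^{s\Delta}Q-\int_0^se^{s'\Delta}(\Delta Q)\,ds'\le\EX Q+\tfrac12Q_*+Cs\tau\sqrt{Q_*}.
\end{align}
Taking the supremum proves the claim.

\textbf{Claim 3.} $\Delta S\ge-C(S+Q+\tau^2)$.

\textit{Proof of claim.} This is Calabi's computation in the form of \cite{PSS}, and we check that no factor of $n$ appears. Let $\nabla$ be the connection of $g$, and put $\Xi=g^{p\bar q}\nabla_p\nabla_{\bar q}\Psi$. Commuting derivatives on the three indices of $\Psi$ produces three Ricci terms, so
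\begin{align}
\Delta S\ge-2|\Xi|_g\sqrt S-3\|\Ric\|_g\,S .
\end{align}
We have $\nabla_{\bar q}\Psi^k_{ij}=R^0_{i\bar qj}{}^k-R_{i\bar qj}{}^k$. The second Bianchi identity gives
\begin{align}
\Xi^k_{ij}=g^{p\bar q}\nabla_pR^0_{i\bar qj}{}^k-\nabla_i\Ric_j{}^k .
\end{align}
By \eqref{eq:path}, the second term has norm at most $C|\nabla^0\Ric^0|+C\|\Ric^0\|\sqrt S\le C(\tau+\sqrt S)$. In the first term, replacing $\nabla$ by $\nabla^0$ costs three contractions of $\Psi$ with $R^0$. Each contracted pair of indices has one index in each factor, so each contraction has norm at most $C|R^0|\sqrt S$ by Cauchy-Schwarz. What remains is
\begin{align}
b\,\nabla^0_i\Ric^0_j{}^k+(g^{p\bar q}-b\,g_0^{p\bar q})\nabla^0_pR^0_{i\bar qj}{}^k,
\end{align}
whose norm is at most $C\tau+C|\beta|$. Thus $|\Xi|\le C(\tau+\sqrt S+\sqrt Q)$, and the claim follows.

For a large constant $C_1$, the three claims give $\Delta(S+C_1Q)\ge S-C\tau^2\log^2N$. At a maximum of $S+C_1Q$ we therefore have $S\le C\tau^2\log^2N$. By Claim 2, this bound holds everywhere with a larger constant.

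It remains to bound $a$. By \eqref{eq:trace}, $|\nabla a|\le C\sqrt{S/n}$. The diameter is at most $C\sqrt n$, so $a$ has oscillation at most $C\tau\log N$. Its average for the volume of $g_0$ is $1$, because the two K\"ahler classes agree. Hence $\|g-g_0\|\le|a-1|+|\beta|\le C\tau\log N$. $\square$

\subsection{Existence}

\textit{Proof of Theorem 1.} Write $\Ric(\omega_0)-\omega_0=i\partial\bar\partial f_0$ with $f_0$ invariant. For $\omega=\omega_0+i\partial\bar\partial\phi$, equation \eqref{eq:path} says that
\begin{align}
\log(\omega^n/\omega_0^n)+t(\phi-f_0)
\end{align}
is constant. Let $I$ be the set of $t\in[0,1]$ for which there is an invariant solution satisfying \eqref{eq:boot}. Then $0\in I$. For fixed $N$, Lemma 3 bounds these metrics in $C^1$, so $I$ is closed by Schauder estimates.

Suppose $t\in I$ and $t<1$. Since $\Ric^0>0$, we have $\Ric(g)>tg$. The Bochner formula then shows that the first nonzero eigenvalue of $-\Delta$ exceeds $t$ \cite{Aub}. The linearization $\Delta+t$ is thus invertible on invariant functions modulo constants, and solutions exist at nearby times. They satisfy \eqref{eq:boot}, because Lemma 3 makes that inequality strict at time $t$. Therefore $\max I=1$, and Lemma 3 gives the estimate. $\square$

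\section{Calabi-Yau results}\label{app:cy}

\textit{Proof of Theorem 2.} Let $q=\deg F$ and $\ell=p+2$. We first choose a small parameter $\sigma$ and then a large $N$. Constants in $O(\sigma)$ are independent of $\sigma$ and $N$, and $o(1)$ refers to $N\to\infty$ with $\sigma$ fixed.

\subsection{The block polynomial}

Let $\Gamma$ be the group of signed permutation matrices, which acts irreducibly on $\CC^\ell$. Choose a unit vector $e$ whose line has stabilizer $\{\pm1\}$, and identify $e^\perp$ isometrically with $\CC^{p+1}$.

Fix a large even $d>q$. The linear map sending an invariant form $P$ of degree $d$ to the $q$-jet at $0$ of $\xi\mapsto P(e+\xi)$, $\xi\in e^\perp$, is surjective. To see this, take a form with the prescribed jet at $[e]$ and zero $q$-jet at the other points of its orbit, and sum over $\Gamma/\{\pm1\}$.

The polynomials $\sigma^qF(\xi/\sigma)$ have bounded coefficients for $0<\sigma<1$. They are therefore the $q$-jets of invariant forms $P$ with bounded coefficients. Forms satisfying assumption I are dense among invariant forms, since the Fermat form is one of them. Perturbing by at most $\sigma^{q+1}$, we may assume that $P$ satisfies I and II. By homogeneity,
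\begin{align}\label{eq:block}
\sigma^{-q}P\big((1+\sigma\xi_0)e+\sigma\xi\big)=F(\xi)+O(\sigma)
\end{align}
for $(\xi_0,\xi)$ in any fixed bounded subset of $\CC\times e^\perp$.

\subsection{The Fano hypersurface}

Choose a zero $z_*$ of $P$ with $|z_*|^2=m/(N-1)$, and put $z=(0,z_*,\dots,z_*)$, so that $|z|^2=m$. We work at the scale $s=\tau^{-3/4}$, for which
\begin{align}\label{eq:scales}
s^{1-d}\sqrt N\to0,\qquad s^2/m\to0,\qquad s\,\tau\log N\to0 .
\end{align}
On the affine chart $z+z^\perp$ use the coordinates
\begin{align}
y^1=\frac s\sigma\big((1+\sigma\xi_0)e+\sigma\xi\big),\qquad y^j=z_*+s\,v^j\quad(j\ge2),\qquad\sum_j\langle v^j,z_*\rangle=0 .
\end{align}
Write $w=(\xi_0,v)\in\CC^{n-p}$. After division by $s^d\sigma^{q-d}$, the equation of $Z$ reads
\begin{align}\label{eq:zoom}
\sigma^{-q}P\big((1+\sigma\xi_0)e+\sigma\xi\big)+\sigma^{d-q}\sum_{j\ge2}P\big(v^j+z_*/s\big)=0 .
\end{align}
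Expand the sum in powers of $v$. Its constant term vanishes. Its linear term is at most $Cs^{1-d}\sqrt N|v|$. Its term of degree $k\ge2$ is at most $C\sum_j|v^j|^k\le C|v|^k$. By \eqref{eq:block} and \eqref{eq:scales}, the left side of \eqref{eq:zoom} is thus $F(\xi)+O(\sigma)$ for bounded $\xi$ and $|w|\le R+1$.

On a ball slightly larger than $B$, choose a holomorphic map $V$ into $\CC^{p+1}$ with $dF_{\iota(\zeta)}(V(\zeta))=1$. This is possible because the ball is Stein and $dF\neq0$. For small $|t|$, the map $(\zeta,t)\mapsto\iota(\zeta)+tV(\zeta)$ is an embedding, along which $F=t+O(t^2)$. By Rouch\'e's theorem, \eqref{eq:zoom} has a unique small solution $t=t(\zeta,w)$, which is holomorphic and $O(\sigma)$. Cauchy's estimates on complex lines bound its first and second derivatives by $O(\sigma)$ in operator norm. We obtain an embedding
\begin{align}\label{eq:embed}
B\times\{|w|\le R\}\to Z,\qquad(\zeta,w)\mapsto\big(\iota(\zeta)+t(\zeta,w)V(\zeta),\,w\big),
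\end{align}
under which $|d\xi|^2+|dw|^2$ is $O(\sigma)$-close to $g_B+|dw|^2$.

In the coordinates $x=(\xi,\xi_0+1/\sigma,v)$, the ambient metric $s^{-2}g_0$ has potential $\mu^{-1}\log(1+\mu|x|^2)$, where $\mu=s^2/m\to0$. It is therefore $o(1)$-close to the Euclidean metric on bounded sets. By Theorem 1 and \eqref{eq:scales}, $\hat g=s^{-2}g$ is $o(1)$-close to $s^{-2}g_0$. Hence $\hat g$ is $(O(\sigma)+o(1))$-close to $g_B+|dw|^2$ under \eqref{eq:embed}. This proves (c).

\subsection{The cone}

The domain of \eqref{eq:embed} is a bounded convex set. On it, the K\"ahler form of $\hat g$ and its first derivatives have operator norms bounded independently of $N$. The radial homotopy formula gives a primitive $\mathcal A$ with the same property.

Over this domain, trivialize the circle bundle of Fact 2 so that $\eta=d\theta+s^2\mathcal A/(n+1)$. Put $\varsigma=s/\sqrt{n+1}$, which tends to zero, and set $\rho=\sqrt{n+1}\,(1+\varsigma u_1)$ and $\theta=\varsigma u_2$. For large $N$ these coordinates are injective on $|u_1|,|u_2|\le R$, and \eqref{eq:cone} becomes
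\begin{align}
s^{-2}g_{\mathcal C}=du_1^2+(1+\varsigma u_1)^2\Big(\hat g+(du_2+\varsigma\mathcal A)^2\Big).
\end{align}
This is $o(1)$-close to $\hat g+du_1^2+du_2^2$. We append $u_1+iu_2$ to $w$. Now fix $\sigma$, and then $N$, so that a compact domain $\Omega\subset\mathcal C$ realizes the required product with error at most $\delta/2$.

\subsection{Complete and compact manifolds}

Dilations of the cone rescale its metric. Dilating $\Omega$ towards infinity and applying Fact 4 gives the required embedding into $\{\cP=1\}$. This manifold is Stein and, being a Milnor fiber, has the homotopy type of a bouquet of $(n+1)$-spheres. Its K\"ahler form is therefore $i\partial\bar\partial$-exact. This proves (b).

For (a), let $M=\ell N$, write $y_1,\dots,y_M$ for the scalar coordinates, and consider
\begin{align}
X_0=\Big\{x_0^{M+1-d}\,\cP(y)+\sum_{i=1}^Mc_i\,y_i^{M+1}=0\Big\}\subset\PP^M
\end{align}
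with general coefficients $c_i$. The only base point of this linear system is $[1:0:\dots:0]$. By Bertini's theorem, $X_0$ is smooth elsewhere.

The germ $P$ has an isolated critical point, so it is finitely determined: a local change of coordinates removes any perturbation of sufficiently high order. We may assume that $N$ was chosen so large that this applies to order $M+1$. Changing coordinates in each block separately then identifies the singular germ of $X_0$ with the vertex of $\{\cP=0\}$.

Fact 3 now applies. Dilating $\Omega$ towards the vertex embeds it in the regular locus of $X_0$, with error at most $3\delta/4$ after rescaling. Passing to a nearby smooth hypersurface $X_t$ keeps the error below $\delta$. $\square$

\section{Convexity results}\label{app:convex}

In this appendix all constants are absolute, and $r$ is a large parameter.

\subsection{A surface of exponential growth}

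Give $\Sigma=\{z_1^3+z_2^3=1\}\subset\CC^2$ the induced metric. It is complete, and its Gauss curvature $K$ is nonpositive. At infinity it is a union of three graphs asymptotic to lines, so $K$ and all its covariant derivatives are bounded. Topologically, $\Sigma$ is a torus with three punctures. Let $\pi:\mathbb D\to\Sigma$ be its universal cover by the unit disc, let $g_{\mathbb D}$ be the pulled-back metric, and fix $o\in\mathbb D$. Then $(\mathbb D,g_{\mathbb D})$ is a Hadamard surface of bounded geometry.

\textbf{Lemma 4.} \textit{On every closed disc in $\mathbb D$, the metric $g_{\mathbb D}$ is a $C^1$ limit of metrics induced by holomorphic embeddings into smooth loci of algebraic curves in $\CC^2$.}

\textit{Proof.} For $0<\alpha<1$, the map $(z,\zeta)\mapsto(1+\alpha\zeta)^{1/3}z$ is a biholomorphism from $\Sigma\times\mathbb D$ onto
\begin{align}
U=\{|z_1^3+z_2^3-1|<\alpha\}.
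\end{align}
It sends the graph of $\pi$ to a closed smooth curve in $U$, parametrized injectively by $\iota_\alpha(\zeta)=(1+\alpha\zeta)^{1/3}\pi(\zeta)$. Since $U$ is Stein and $H^2(U,\mathbb Z)=0$, this curve has a holomorphic defining function whose differential does not vanish on it.

The domain $U$ is exhausted by polynomial polyhedra. By the Oka-Weil theorem, the defining function is a locally uniform limit of polynomials. By the implicit function theorem, their zero sets contain embedded discs that converge to $\iota_\alpha$ on any given closed subdisc. Finally, $\iota_\alpha\to\pi$ as $\alpha\to0$. $\square$

\subsection{Losses with few germs}

\textbf{Lemma 5.} \textit{There is $\theta\in(0,1)$ such that, for large $r$, the ball $B(o,r/2)\subset\mathbb D$ contains a $\theta r$-separated set $Y$ with $|Y|\ge e^{cr}$. There are smooth functions $f_y$, $y\in Y$, with
\begin{align}\label{eq:round}
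\big\|f_y-\tfrac12\dist(\cdot,y)^2\big\|_{C^2(B(o,r))}\le C/r,
\end{align}
which have at most $r^C$ different germs at any given point of $B(o,r)$.}

\textit{Proof.} The deck group is free of rank four, so the orbit of $o$ has at least $e^{c_1r}$ points in $B(o,r/2)$. The orbit is uniformly separated. By volume comparison, a ball of radius $\theta r$ contains at most $Ce^{C\theta r}$ of its points. For small $\theta$, a maximal $\theta r$-separated subset has the required size.

Put $t=\dist(\cdot,y)$. We claim that the first three derivatives of $t^2/2$ are at most $Cr^2$ on $B(o,2r)$. For $t\le1$ this follows from bounded geometry. For $t\ge1$, let $e_2$ be the unit tangent to the circles about $y$, and let $k=\nabla^2t(e_2,e_2)$. Comparison gives $0\le k\le C$. The Riccati equation and its derivative along $e_2$ read
\begin{align}
\partial_tk=-k^2-K,\qquad\partial_t(e_2k)=-3k\,(e_2k)-e_2K .
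\end{align}
Hence $|\nabla k|\le Ct$ and $|\nabla^3t|\le Ct$, which proves the claim.

Let $\rho=r^{-3}$. Take a partition of unity $(\psi_i)$ subordinate to balls of radius $2\rho$ with bounded overlap, such that $|\nabla^j\psi_i|\le C\rho^{-j}$ for $j\le2$. In normal coordinates on the $i$-th ball, take the quadratic Taylor polynomial of $t^2/2$ and round its coefficients to multiples of $\rho^3$. Call the result $q_{i,y}$, and put $f_y=\sum_i\psi_iq_{i,y}$.

For $j\le2$, the $j$-th derivative of $q_{i,y}-t^2/2$ is at most $Cr^2\rho^{3-j}$ on that ball. This gives \eqref{eq:round}. The germ of $f_y$ at a point is determined by boundedly many coefficients, each of which takes at most $Cr^{11}$ values. $\square$

\subsection{The lower bound}

\textit{Proof of Theorem 3.} On $\mathbb D\times\CC^{\dim X-1}$ write $\varphi(\zeta,w)=\dist(\zeta,o)^2+|w|^2$. By Lemma 4 and Theorem 2, we may choose $X$ of any of the three types so that it contains $\{\varphi\le100r^2\}$, with its metric $r^{-2}$-close to $g_{\mathbb D}+|dw|^2$ there.

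The set $\cS_1=\{\varphi\le r^2\}$ is a convex region. Indeed, any two of its points are joined by a path of length at most $3r$, while a path from $\cS_1$ that leaves $\{\varphi\le100r^2\}$ has length at least $8r$. Minimizing geodesics therefore stay in $\{\varphi\le100r^2\}$. On that set $\varphi$ is convex, by Hessian comparison and \eqref{eq:hess}.

Divide the metric of $X$ by $r^2$, call the result $h$, and put
\begin{align}
u_y(\zeta,w)=r^{-2}\big(f_y(\zeta)+\tfrac12|w|^2\big).
\end{align}
Hessian comparison, \eqref{eq:round} and \eqref{eq:hess} give, on $\cS_1$,
\begin{align}\label{eq:u}
\tfrac14h\preceq\nabla^2u_y\preceq Cr\,h,\qquad|u_y|+|\nabla u_y|\le C .
\end{align}
Say that $x=(\zeta,w)$ \emph{locates} $y$ if $u_y(x)\le\theta^2/20$. This forces $\dist(\zeta,y)<\theta r/2$, so each point locates at most one element of $Y$. The minimum of $u_y$ is $O(r^{-3})$ and is attained in the interior of $\cS_1$.

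\textbf{The losses.} Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\theta^2/40]$ and $0$ on $[\theta^2/20,\infty)$. Fix $y_0\in Y$ and a small constant $\lambda\in(0,1/2)$. Give $X^J$ the metric $\bigoplus_{j=1}^J\lambda^{2j}h$. It has the properties stated in the theorem, and $\cS=\cS_1^J$ is a convex region. For $\mathbf y=(y_1,\dots,y_J)\in Y^J$ define
\begin{align}
a_j=u_{y_j}(x_j),\qquad b_j=u_{y_0}(x_j),\qquad G_j=\prod_{i<j}\chi(a_i),\qquad
\cL_{\mathbf y}=8\sum_{j=1}^J\lambda^{2j}\big(G_ja_j+(1-G_j)b_j\big).
\end{align}
The factor $G_j$ hides $y_j$ until all earlier targets have been located.

\textbf{Claim.} If $\lambda$ is small enough, every $\cL_{\mathbf y}$ is $Cr$-conditioned.

\textit{Proof of claim.} Differentiate along a geodesic whose $j$-th component has $h$-speed $v_j$. Put $E_j=G_ja_j''+(1-G_j)b_j''$. By \eqref{eq:u}, $\frac14v_j^2\le E_j\le Crv_j^2$. Since $0\le G_ia_i''\le E_i$, the product rule gives
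\begin{align}
|G_j'|\le C\sum_{i<j}v_i,\qquad|G_j''|\le C\sum_{i<j}E_i+C\Big(\sum_{i<j}v_i\Big)^2 .
\end{align}
Consequently,
\begin{align}
\Big|\tfrac18\cL_{\mathbf y}''-\sum_j\lambda^{2j}E_j\Big|\le C\sum_j\lambda^{2j}\Big[\sum_{i<j}E_i+\Big(\sum_{i<j}v_i\Big)\Big(\sum_{i\le j}v_i\Big)\Big]\le C\lambda\sum_j\lambda^{2j}E_j .
\end{align}
The last step uses a geometric series for the first term. For the second it uses Cauchy-Schwarz and Young's convolution inequality, applied to the sequence $(\lambda^iv_i)$. Choosing $C\lambda\le1/2$ gives
\begin{align}
\sum_j\lambda^{2j}v_j^2\le\cL_{\mathbf y}''\le Cr\sum_j\lambda^{2j}v_j^2 .
\end{align}
Let $x_j^*$ minimize $u_{y_j}$. All $G_j$ equal $1$ near $x^*=(x_1^*,\dots,x_J^*)$, so $x^*$ is an interior critical point and hence the minimizer. This proves the claim.

Choose $r=\kappa/C$, with $C$ as in the claim. By \eqref{eq:u}, $\max\cL_{\mathbf y}-\min\cL_{\mathbf y}\le C$. If $x$ satisfies \eqref{eq:success}, then strong convexity and $\epsilon\le\epsilon_0^J$ give
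\begin{align}
\dist_h(x_j,x_j^*)^2\le C(\epsilon_0/\lambda^2)^J\quad\text{for all }j .
\end{align}
For small $\epsilon_0$, each $x_j$ therefore locates $y_j$. In particular, an output is correct for at most one $\mathbf y$.

\textbf{Counting answers.} Draw $\mathbf y$ uniformly from $Y^J$, and fix the random choices of an algorithm that makes $T$ queries. The \emph{depth} of a query $x$ is the largest $j\in\{0,\dots,J\}$ such that $x_i$ locates $y_i$ for all $i\le j$. Let $D_t$ be the largest depth among the first $t$ queries. We answer the $t$-th query $x$ with $D_t$ and, if $j=D_t+1\le J$, with the germ of $u_{y_j}$ at $x_j$.

These answers determine $y_1,\dots,y_{D_t}$, which can be read from the query at which $D_t$ last increased. They also determine the germ of $\cL_{\mathbf y}$ at $x$, because $G_j$ vanishes near $x$ for $j>D_t+1$. The algorithm can therefore be run on these answers.

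There are at most $2^{T+J}$ nondecreasing sequences $(D_t)$. By Lemma 5 there are at most $2^{T+J}r^{CT}$ sequences of answers, and each produces one output. The probability of success is thus at most
\begin{align}
2^{T+J}\,r^{CT}\,e^{-crJ}.
\end{align}
This bound survives averaging over the algorithm's random choices. Success with probability $1/2$ requires $T\ge c\,rJ/\log r$. Since $r=\kappa/C$ and $J\ge c\log(1/\epsilon)$, the lower bound follows.

\subsection{The upper bound}

The upper bound is standard (see \cite{MP}), and the following argument works on every convex region. At $x$, minimize
\begin{align}
d\cL(v)+\frac\kappa2|v|^2
\end{align}
over those $v$ for which $\exp_x(tv)\in\cS$ for all $0\le t\le1$, and move to $x^+=\exp_x(v)$. This is the natural gradient step $v=-\nabla\cL/\kappa$ whenever that step stays in $\cS$.

Let $v_*$ be the initial velocity of a minimizing geodesic that reaches the minimizer at time $1$. Comparing with $v=v_*/\kappa$ and using the two Hessian bounds,
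\begin{align}
\cL(x^+)-\cL(x)\le\frac1\kappa\Big(d\cL(v_*)+\frac12|v_*|^2\Big)\le-\frac1\kappa\big(\cL(x)-\min\cL\big).
\end{align}
Hence $\lceil\kappa\log(1/\epsilon)\rceil$ steps achieve \eqref{eq:success}. $\square$

\end{document}
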